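# A Harmonic Law for the Number of Multiplications in Encrypted Dynamic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many multiplications per time step an encrypted linear controller needs when its gains are hidden. The cryptosystem is used through its operations on plaintexts, and public linear operations are free. We prove that evaluating a filter with $n$ taps of size $h\times r$, exactly and without added delay, takes on average at least $\frac{hr}{2}(1+\frac12+\cdots+\frac1n)$ scalar multiplications per step, for any depth and packing. A design of depth one attains this bound within a factor $1+\delta$, uniformly in $n$, if the modulus is a prime $N\ge n$ and $h,r$ exceed a threshold that depends only on $\delta$. We then consider a closed loop with bounded measurement noise. Implementing an open set of controllers of order $n$, with $l$ inputs and $h\le\min\{l,n\}$ outputs, to accuracy $\epsilon\to0$ requires about $hl\ln(n/h)\log_2(1/\epsilon)$ bits per step to enter nonlinear operations, even with re-encryption or bootstrapping. The leading constant is exact for compact sets of generic stabilizing controllers as $h$ and $n/h$ grow. For Ring Learning With Errors (RLWE)-based cryptosystems with suitable moduli, one ciphertext multiplication per step and $O(hr\log n)$ slots suffice, without rotation.

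## I. Introduction

Homomorphic encryption (HE) lets an untrusted server run a feedback controller without seeing its signals or its gains [1]. Hiding the gains forces the server to multiply encrypted data by encrypted data. The number of these multiplications per sampling period is therefore a standard measure of an encrypted controller.

For a controller of order $n$ with $l$ inputs and $h$ outputs, the recursive design of Kim, Shim, and Han [2] takes $n^2+2hn+ln$ scalar products per step. Teranishi, Sadamoto, and Kogiso [3] and Lee, Lee, Kim, and Shim [4] instead write the output as a sum over a window of past inputs and re-encrypted outputs. The design of [4] has multiplicative depth one. It takes $nh(h+l)$ scalar products, or $2n$ products of packed RLWE ciphertexts without rotation. Song, Jang, Lee, and Kim [5] reduce the number of ciphertext operations to $O(\log n)$ in the best case, using a ring of degree at least $nl$. In these designs, the number of products times the number of scalars carried by each grows at least linearly with $n$.

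It has remained unclear how limited the number of multiplications can be. If outputs could be delivered in batches, fast convolution would need only a constant number of products per sample for each pair of channels. A controller cannot wait for a batch, since its next input depends on its present output. The known ways to remove the delay cost a logarithmic factor [6], [7]. Clifford and Jalsenius [8] proved that online convolution needs $\Omega(\log n)$ memory accesses per step. However, their bound holds even for a public filter, which needs no product of encrypted data at all. To the best of our knowledge, no lower bound that grows with $n$ has been given for the number of products per step.

### A. Contribution and Outline

We show that a hidden coefficient acting at lag $i$ costs $1/(2i)$ multiplications per step. Write $\eta_n:=\sum_{i=1}^n1/i$. All lower bounds refer to the model of Section II-B.

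- Exact evaluation of $n$ hidden taps of size $h\times r$ needs $hr\eta_n/2$ scalar products per step on average, for every modulus and depth (Theorem 1).
- The harmonic bound persists in closed loop under measurement noise, where only approximate outputs are required and re-encryption is allowed (Theorem 2).
- For suitable prime moduli, the first bound is attained at depth one within a factor $9$ for all sizes (Theorem 3). It is attained within a factor $1+\delta$ for large $h,r$ and all $n$ (Theorem 4).
- For generic controllers with $h\le\min\{l,n\}$, the closed-loop bound is tight up to an absolute constant, and its leading constant is exact for large $h$ and $n/h$ (Theorem 5).
- The $2n$ ciphertext products of [4] can be replaced by $O(\log n)$ products that return the identical ciphertext, or by one product on more slots (Theorem 6).

The key observation is that the operands entering nonlinear operations during any $i$ consecutive steps must determine the first $i$ taps. The operands thus form a periodic broadcast of the controller. Such broadcasts obey a harmonic bound, known from priority encoding [9] and video-on-demand [10]. The matching design combines the harmonic broadcast schedule [11] with fast rectangular matrix multiplication [12].

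Section II gives the model and the problems. Section III proves the lower bounds, Section IV presents the designs, and Section V adapts them to RLWE. Section VI discusses the results, and Section VII concludes.

### B. Notation

The ring of integers modulo $N\ge2$ is $\mathbb Z_N$, with representatives in $[-N/2,N/2)$. Let $\lceil x\rfloor:=\lfloor x+1/2\rfloor$, applied entrywise, and let $\|\cdot\|$ be the infinity norm. The $j$-th unit vector is $e_j$, and $\mathrm{col}\{\cdot\}$ stacks its arguments. The symbol $\log$ has base two. Shannon entropy and mutual information are written $\mathsf E(\cdot)$ and $\mathsf I(\cdot\,;\cdot)$. Note that $\ln(n+1)\le\eta_n\le1+\ln n$.

## II. Preliminaries & Problem Formulation

### A. Homomorphic Properties

An arithmetic circuit has *depth one* if each of its paths meets at most one product of two encrypted values. Our depth-one designs use the following property of somewhat HE.

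**Property 1.** For any finite collection of depth-one circuits over the plaintext space, the parameters can be chosen so that these circuits are evaluated correctly on fresh ciphertexts.

This asks slightly more than [4, Property 1], since linear operations may precede the product. Our depth-one designs are periodic and use a finite window, so Property 1 lets them run for an infinite time horizon.

In the BGV scheme [13], the plaintext space is $R_{p,N}:=\mathbb Z_N[X]/\langle X^p+1\rangle$, with $p$ a power of two. If $N\equiv1\pmod{2p}$ is prime, a plaintext encodes $p$ *slots* in $\mathbb Z_N$, on which addition and multiplication act separately. With ciphertext modulus $q$ and without relinearization, the ciphertext product is the $\mathbb Z_q$-bilinear map
$$\mathsf{Mult}\big((a_0,a_1),(b_0,b_1)\big)=(a_0b_0,\;a_0b_1+a_1b_0,\;a_1b_1)\in R_{p,q}^3. \tag{1}$$

### B. Model of Computation

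We describe an encrypted controller by what it does to the messages. A *program* works on registers. Each register is written once and takes values in a fixed abelian group, such as $\mathbb Z$, $\mathbb Z_N$, or $R_{p,N}$.

Let $\theta$ denote the hidden parameters. Any number of *secret registers* may be filled in advance with arbitrary functions of $\theta$. At step $k=1,2,\dots$, the program receives an input register, executes a finite list of instructions, and designates an output register. An instruction reads finitely many existing registers, called its operands, and writes a new one. There are two kinds.

- A *linear instruction* applies a group homomorphism. Its load is zero.
- A *nonlinear instruction* applies an arbitrary fixed map to operands from finite groups. Its load is the logarithm of the number of possible operand tuples.

The lists may vary with $k$. They do not depend on $\theta$ or on the inputs, since the server knows neither. Let $\lambda(k)$ be the total load at step $k$, and define the *average load*
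$$\Lambda:=\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\lambda(k).$$

Addition, multiplication by a public plaintext, rotation, and packing are linear. Relinearization and ordinary bootstrapping leave the message unchanged, so they are also free. A product of two plaintexts with $p$ components in $\mathbb Z_N$ has load $2p\log N$. Rounding, digit extraction, and table lookup are nonlinear instructions, whether the server, the sensor, or the actuator performs them. Depth and memory are unrestricted.

### C. Problem Formulation

**Problem 1 (exact filtering).** The hidden parameters are $W_1,\dots,W_n\in\mathbb Z_N^{h\times r}$. At step $k$, the program receives $z(k-1)\in\mathbb Z_N^r$ and must return
$$\bar u(k)=\sum_{i=1}^nW_i\,z(k-i)\bmod N, \tag{2}$$
for all parameters and inputs, where $z(k)=0$ for $k<0$.

A finite impulse response controller is (2) with $r=l$. The server in [4] evaluates (2) with $r=h+l$. In that case, however, part of $z$ is determined by past outputs, and approximate values would suffice. The second problem lets a program exploit both facts.

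Consider a plant with measurement noise,
$$x_p(k+1)=A_px_p(k)+B_pu(k),\qquad y(k)=C_px_p(k)+w(k), \tag{3}$$
where $u(k)\in\mathbb R^h$, $y(k)\in\mathbb R^l$, $x_p(0)=0$, and $\|w(k)\|\le1$. Let $\mathcal K$ be a set of controllers $\theta=(F,G,H)$ of order $n$,
$$x(k+1)=Fx(k)+Gy(k),\qquad u(k)=Hx(k),\qquad x(0)=0. \tag{4}$$
Their Markov parameters are $K_i:=HF^{i-1}G$. The signals of the loop (3), (4) are denoted by $u'(k)$ and $y'(k)$.

**Problem 2 (closed-loop implementation).** At step $k$, the program receives $\lceil y(k-1)/L\rfloor\in\mathbb Z^l$, where $L\in(0,1]$ is a public design parameter. A nonlinear instruction, representing the actuator, then produces $u(k)\in\mathbb R^h$. We set $u(0)=0$. The program is an *$\epsilon$-implementation* of $\mathcal K$ if $\|u(k)-u'(k)\|\le\epsilon$ for all $k$, all $\theta\in\mathcal K$, and all admissible noise sequences.

The actuator's instruction may also return a message for later use. This represents re-encryption.

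## III. Lower Bounds

### A. Exact Filtering

The *record* $c(k)$ of a run is the tuple of operand values of all nonlinear instructions at step $k$. It takes at most $2^{\lambda(k)}$ values.

A program may store the whole controller in its memory. Nevertheless, its reaction to a change of input during a time window depends only on the records of that window.

**Lemma 1.** Fix steps $k_0\le k_1$. For each of two parameters $\theta$ and $\tilde\theta$, take a *base run* and a *probe run* whose inputs agree before step $k_0$. For any register, let $\Delta$ be its value in the probe run minus its value in the base run. Suppose that, at steps $k_0,\dots,k_1$,

1. the two base runs have the same records, and
2. the difference $\Delta$ of the input is the same for $\theta$ and $\tilde\theta$.

Then every register written up to step $k_1$ has the same $\Delta$ for $\theta$ and $\tilde\theta$.

*Proof.* Secret registers and registers written before step $k_0$ have $\Delta=0$. Input registers are covered by 2). We proceed by induction over the remaining instructions.

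Suppose that the operands of an instruction $\varphi$ have the same difference $d$ for both parameters. If $\varphi$ is linear, its result has difference $\varphi(d)$. Otherwise, the difference is $\varphi(c+d)-\varphi(c)$, where $c$ is the operand tuple in the base run. By 1), $c$ is the same for both parameters. ∎

The next lemma is a finite-horizon form of the harmonic bound for broadcasting [9], [10]. Its first step is a sliding-window version of Han's inequality [14].

**Lemma 2.** Let $\Theta_1,\dots,\Theta_m$ be independent, each with entropy at least $b$. Let $c(1),\dots,c(T)$ be further random variables, and suppose that all variables take finitely many values. If, for every $i$, any $i$ consecutive variables $c(k)$ determine $\Theta_i$, then
$$\sum_{k=1}^T\mathsf E(c(k))\ \ge\ b\sum_{i=1}^{\min\{m,T\}}\frac{T-i+1}{i}.$$

*Proof.* Let $c(k)$ be constant for $k\notin[1,T]$. For a random variable $Z$, define
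$$S_i(Z):=\frac1i\sum_{k\in\mathbb Z}\mathsf E\big(c(k),\dots,c(k+i-1)\mid Z\big).$$
The chain rule and a shift of the summation index give
$$S_i(Z)=\frac1i\sum_{j=0}^{i-1}\ \sum_{k\in\mathbb Z}\mathsf E\big(c(k)\mid c(k-j),\dots,c(k-1),Z\big).$$
The inner sum does not increase with $j$. Hence $S_i(Z)\ge S_{i+1}(Z)$.

Let $Z_i:=(\Theta_1,\dots,\Theta_i)$, with $Z_0$ constant. For $i\le\min\{m,T\}$,
$$S_i(Z_{i-1})-S_i(Z_i)=\frac1i\sum_{k\in\mathbb Z}\mathsf I\big(c(k),\dots,c(k+i-1);\Theta_i\mid Z_{i-1}\big)\ge\frac{T-i+1}{i}\,b.$$
Indeed, each of the $T-i+1$ windows inside $[1,T]$ contributes $\mathsf E(\Theta_i)$, and the other terms are nonnegative. Therefore
$$S_i(Z_{i-1})\ge\frac{T-i+1}{i}\,b+S_{i+1}(Z_i).$$
Summing over $i$ proves the claim, since $S_1(Z_0)=\sum_k\mathsf E(c(k))$. ∎

Combining the two lemmas gives the first main result.

**Theorem 1.** Every program that solves Problem 1 at steps $1,\dots,T$ satisfies
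$$\sum_{k=1}^T\lambda(k)\ \ge\ hr\log N\sum_{i=1}^{\min\{n,T\}}\frac{T-i+1}{i}. \tag{5}$$
Over an infinite horizon, $\Lambda\ge hr\,\eta_n\log N$. In particular, suppose that the only nonlinear instructions are products of plaintexts with $p$ components in $\mathbb Z_N$. Then their average number $\mu$ per step satisfies
$$\mu\ \ge\ \frac{hr\,\eta_n}{2p}. \tag{6}$$

*Proof.* For each parameter, take the run with zero input as the base run. Let $i\le n$, and suppose that two parameters have the same records at steps $k_0,\dots,k_0+i-1\le T$.

Probe both with $z(k_0-1)=e_j$ and all other inputs zero. By (2), the output difference at step $k_0+i-1$ is $W_ie_j$. By Lemma 1, it is the same for both parameters. Since $j$ is arbitrary, these records determine $W_i$.

Now draw $W_1,\dots,W_n$ independently and uniformly. Lemma 2, with $b=hr\log N$ and $\mathsf E(c(k))\le\lambda(k)$, gives (5). The other claims follow as $T\to\infty$. ∎

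**Remark 1** (online multiplication). Consider a circuit over $\mathbb Z_N$ for the first $n$ coefficients of a product of two power series. Suppose that no output has a path from a later coefficient of the second factor. Schedule each gate as early as possible, and apply (5) with $h=r=1$ and $T=n$. The circuit has at least
$$\tfrac12\big((n+1)\eta_n-n\big)=\tfrac12\,n\ln n-O(n)$$
nonscalar multiplications. For $N=2$, this bounds the number of AND gates when XOR gates are free. Without the causality constraint, $2n-1$ products suffice over a large field. The logarithmic overhead of online multiplication [6] is thus unavoidable in this measure.

### B. Closed-Loop Implementation

In closed loop, the input cannot be held at zero, and the output is known only approximately. We use the noise to place the measurements on the quantization grid, and then probe the loop.

**Theorem 2.** Suppose that $\{(K_1,\dots,K_m):\theta\in\mathcal K\}$ contains a closed axis-parallel cube of side $\alpha>0$ in $\mathbb R^{mhl}$. Then, for any plant (3), every $\epsilon$-implementation of $\mathcal K$ satisfies
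$$\Lambda\ \ge\ hl\,\eta_m\log\frac{\alpha}{9\epsilon}. \tag{7}$$
If $n\ge\min\{h,l\}$ and $\mathcal K$ has nonempty interior, the hypothesis holds with $m=\lfloor n/\min\{h,l\}\rfloor$ and some $\alpha>0$.

*Proof.* Take a product grid of spacing $9\epsilon$ in the cube, with at least $\alpha/(9\epsilon)$ points per coordinate. Select one controller in $\mathcal K$ for each grid point. Define its base run recursively by the noise
$$w(k)=L\lceil C_px_p(k)/L\rfloor-C_px_p(k).$$
Then $y(k)\in L\mathbb Z^l$ and $\|w(k)\|\le1/2$. A probe run uses this same noise sequence, with $e_j/2$ added at time $k_0-1$. Both sequences are admissible.

Let $i\le m$, and suppose that two selected controllers $\theta,\tilde\theta$ have the same base records at steps $k_0,\dots,k_0+i-1$. We claim that $\Delta u(k)$ is the same for both at these steps. Before step $k_0$ it is zero. If it agrees before step $k$, then $\Delta y(k-1)$ agrees, because the plant is linear. The base measurement lies on the quantization grid, so the difference of the program's input is $\lceil\Delta y(k-1)/L\rfloor$, which also agrees. Lemma 1 then gives the claim at step $k$.

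Let $P(\zeta)$ and $K(\zeta)$ be the transfer matrices of the plant and the controller. In the loop (3), (4), the transfer matrix from $w$ to $u'$ is the formal series
$$\sum_{t\ge1}\Phi_t\zeta^{-t}=K+KPK+KPKPK+\cdots.$$
Hence $\Phi_t-K_t$ depends only on the plant and on $K_1,\dots,K_{t-1}$.

Since both runs are $\epsilon$-accurate, $\|\Delta u(k_0+t-1)-\Phi_te_j/2\|\le2\epsilon$. It follows that every entry of $\Phi_t(\theta)-\Phi_t(\tilde\theta)$ has magnitude at most $8\epsilon$ for $t\le i$.

If the Markov parameters first differed at some $t\le i$, this matrix would equal $K_t(\theta)-K_t(\tilde\theta)$. It would then have an entry of magnitude at least $9\epsilon$, a contradiction. Thus any $i$ consecutive records determine $K_i$. Lemma 2, applied to a uniformly random grid point, gives (7).

For the last claim, consider the polynomial map $(F,G,H)\mapsto(K_1,\dots,K_m)$. It is onto, because every filter with $m$ taps has a realization of order $m\min\{h,l\}\le n$. By Sard's theorem, its Jacobian has full row rank somewhere. Some maximal minor is therefore a nonzero polynomial, and it is nonzero at an interior point of $\mathcal K$. The map is open near that point, so the image of $\mathcal K$ contains a cube. ∎

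Theorem 2 applies even if the server knows the controller up to an arbitrarily small ball. The side $\alpha$ also need not be exponentially small in $m$. For a fixed stabilizing controller, the small-gain theorem gives $\rho>0$ such that adding any $m$ taps with entries of magnitude at most $\rho/(ml)$ preserves stability. This family has $\alpha=2\rho/(ml)$.

## IV. Encrypted Controller Design

### A. Design for All Sizes

We first give a design with the same number of products at every step. It uses the dyadic partition of [6], [7] and a pipelined fast Fourier transform. The schedule is made explicit because Section V depends on it.

**Theorem 3.** Let $J:=\lfloor\log(n+1)\rfloor$, and let $N\equiv1\pmod{2^{J+1}}$ be prime. Problem 1 has a depth-one program with at most $3Jhr$ scalar products at every step. This is less than $9$ times the bound (6) with $p=1$.

*Proof.* It suffices to treat $h=r=1$. Since $n\le2^{J+1}-2$, the lags are covered by the ranges $[2B-1,4B-2]$ for $B=1,2,4,\dots,2^{J-1}$. Pad the taps with zeros, fix $B$, and define
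$$g(X):=\sum_{t=0}^{2B-1}W_{2B-1+t}X^t,\qquad z_j(X):=\sum_{t=0}^{B-1}z(jB+t)X^t.$$
This range contributes $X^{2B-1}\sum_{j\ge0}X^{jB}g\,z_j$ to $\sum_k\bar u(k)X^k$.

Let $\Gamma$ consist of three distinct fourth roots of unity, with quadratic Lagrange polynomials $\ell_\gamma$. Since $\deg(gz_j)<3B$,
$$g\,z_j=\sum_{\gamma\in\Gamma}\ell_\gamma(X^B)\,\big(g\,z_j\bmod(X^B-\gamma)\big). \tag{8}$$
Call each pair $(B,\gamma)$ a *lane*. The polynomial $X^B-\gamma$ has $B$ distinct roots, because $4B$ divides $N-1$.

A lane evaluates each $z_j$ at these roots through stages $D=B/2,B/4,\dots,1$. In stage $D$, a segment of $2D$ stream positions holds a residue $f_0+X^Df_1$ modulo some $X^{2D}-\omega^2$. It is replaced by the residues $f_0+\omega f_1$ and $f_0-\omega f_1$. The new value at position $t$ depends only on position $t$ and one of the positions $t\pm D$. The stage therefore delivers one value per step with delay $D$, and so does its inverse.

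The input at position $t$ arrives at step $t+1$, so its transformed value is ready at step $t+B$. The lane multiplies it by the value of $g$ at the corresponding root, which is held in a secret register. This is the lane's only product at that step.

After the inverse stages, the residue coefficient at position $t$ is ready at step $t+2B-1$. By (8), it is needed at steps $t+2B-1$, $t+3B-1$, and $t+4B-1$. Hence every output is on time.

There are $3J$ lanes, and $3J\le3\eta_n/\ln2<9\eta_n/2$. ∎

### B. Design Attaining the Harmonic Bound

Lemma 2 suggests using the tap $W_i$ only once every $i$ steps. It must then multiply $i$ vectors for the price of one. For large matrices this is possible, by the phenomenon found by Brockett and Dobkin [12] together with Winograd's inner product identity [15]. The Appendix proves the version needed here.

**Lemma 3.** For every integer $\kappa\ge1$ and $\delta>0$, there is a threshold with the following property. If $h$ and $r$ are at least this threshold, a hidden $h\times r$ matrix over $\mathbb Z_N$ can be multiplied by up to $\kappa$ vectors at depth one, using at most $(1+\delta)hr/2$ products. The linear instructions have integer coefficients independent of $N$.

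Applying Lemma 3 to each lag separately would require $h$ and $r$ to grow with $n$. We avoid this by grouping long lags into narrow bands, which keeps the number of vectors bounded.

**Theorem 4.** For every $\delta>0$, there is $c_\delta$ such that the following holds for all $h,r\ge c_\delta$, all $n$, and all primes $N\ge n$. Problem 1 has a depth-one program that, for every $T$, uses at most
$$(1+\delta)\,\frac{hr\,\eta_n}{2}\,T$$
scalar products in its first $T$ steps. If the threshold may also depend on $n$, the same holds for every $N\ge2$.

*Proof.* Choose an integer $a\ge2$ and $\delta'>0$ such that
$$(1+\delta')\big((1+1/a)^2+2/a\big)\le1+\delta.$$
Use Lemma 3 with $\kappa=2a^2$ and $\delta'$. Call one application a *batch*. It takes at most $Q:=(1+\delta')hr/2$ products.

*Lags $i<a^2$.* At steps $k=i,2i,\dots$, one batch multiplies $W_i$ by $z(k-i),\dots,z(k-1)$. The results are needed at steps $k,\dots,k+i-1$. The cost per step is at most $Q/i$.

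*Lags $i\ge a^2$.* Partition these lags into the bands
$$\{D,\dots,D+ab-1\},\qquad D=jab,\quad a\le j<2a,\quad b=1,2,4,\dots$$
Keep the bands with $D\le n$, and pad the last one with zeros.

At steps $k=D,2D,\dots$, cut $z(k-D),\dots,z(k-1)$ into $ja<2a^2$ segments of length $b$. Their contributions through this band are not needed before step $k$. Each contribution is the product of a vector polynomial of degree less than $b$ and the band's matrix polynomial, of degree less than $ab$. It is recovered by linear instructions from its values at $0,1,\dots,(a+1)b-1$. These points are distinct modulo $N$, since $(a+1)b\le D\le N$.

At each point, the same hidden matrix multiplies all the segments, so one batch suffices. The cost per step is at most
$$Q\,\frac{(a+1)b}{D}=Q\,\frac{1+1/a}{j}.$$
The sum of $1/i$ over the band is at least $1/(j+1)$. A band contained in $[1,n]$ thus costs at most $Q(1+1/a)^2$ times that sum. At most one band is incomplete, and it costs at most $2Q/a\le2Q\eta_n/a$.

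A task of period $D$ runs at most $T/D$ times in the first $T$ steps. Summing the costs proves the bound. For arbitrary $N$, choose $a^2>n$, so that no interpolation occurs. ∎

By Theorems 1 and 4, unlimited depth saves asymptotically nothing over depth one in Problem 1.

### C. Closed-Loop Design

Let $h\le n$ and $\nu:=\lceil n/h\rceil$. Call (4) *regular* if the first $n$ rows of $\mathrm{col}\{H,HF,HF^2,\dots\}$ are linearly independent. Regular controllers form an open dense set. On this set, the Luenberger observer form [16] gives a matrix $R$, continuous in $(F,H)$, such that $\bar F:=F-RH$ satisfies $\bar F^\nu=0$.

As in [4], the state is then a function of a finite window. With $v:=\mathrm{col}\{y,u\}$, taken as zero at negative times, define
$$\hat x(k):=\sum_{i=1}^\nu\bar F^{i-1}[G\ \ R]\,v(k-i),\qquad\mathcal H_i:=H\bar F^{i-1}[G\ \ R]. \tag{9}$$

**Theorem 5.** Let $h\le\min\{l,n\}$ and $m:=\lfloor n/h\rfloor$. Let $\mathcal K$ be a compact set of regular controllers that stabilize (3). The following hold as $\epsilon\to0$, with implied constants independent of $\epsilon$.

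(a) There is an $\epsilon$-implementation of depth one with output re-encryption and $N=O(\epsilon^{-2})$. It uses at most $3h(h+l)\lfloor\log(\nu+1)\rfloor$ scalar products at every step, and
$$\Lambda\le54\,hl\,\eta_m\log(1/\epsilon)+O(1).$$

(b) If $\delta\in(0,1]$ and $h\ge c_\delta$, there is an $\epsilon$-implementation with
$$\Lambda\le hl\big((1+\delta)\eta_m+17\big)\log(1/\epsilon)+O(1).$$
Its nonlinear instructions are rescalings and integer products with double-length results.

*Proof.* By compactness and stability, $\|\mathrm{col}\{y'(k),u'(k)\}\|\le S$ for some $S$, uniformly over $\mathcal K$, the noise, and $k$. Both designs round coefficients and signals to multiples of $L$. We will construct a sequence $\xi$ with $\xi(0)=0$ and the following property. If $\|v(j)\|\le S+1$ for all $j<k$, then
$$\xi(k)=F\xi(k-1)+Gy(k-1)+e_x(k-1),\qquad u(k)=H\xi(k)+e_u(k), \tag{10}$$
where $\|e_x(k-1)\|,\|e_u(k)\|\le c_1L$ and $c_1$ is independent of $L$, $k$, $\theta$, and the noise.

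This property suffices. Uniform stability then bounds the deviation of $v(k)$ from $\mathrm{col}\{y'(k),u'(k)\}$ by $c_2L$, for some $c_2\ge1$. With $L=\epsilon/c_2$ and $\epsilon\le1$, we obtain $\|v(k)\|\le S+1$, and induction gives accuracy $\epsilon$ for all $k$.

*(a)* Apply Theorem 3 to the $\nu$ taps $W_i=\lceil\mathcal H_i/L\rfloor$ and the messages $z(k)=\lceil v(k)/L\rfloor$. The actuator sets $u(k)=L^2\bar u(k)$ and returns $\lceil u(k)/L\rfloor$.

The integer sum in (2) is $O(L^{-2})$. By the prime number theorem for arithmetic progressions, there is an admissible prime $N=O(L^{-2})$ large enough to recover this sum exactly. With $\xi=\hat x$, we have $e_u=O(L)$ and
$$\xi(k+1)=\bar F\xi(k)+Gy(k)+Ru(k)=F\xi(k)+Gy(k)+Re_u(k).$$
This is (10).

With $J=\lfloor\log(\nu+1)\rfloor$, the load is at most $(6Jh(h+l)+h)\log N$. The stated bound follows from $h\le l$ and $J\le\eta_{m+1}/\ln2\le1.5\,\eta_m/\ln2$.

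*(b)* Divide time into blocks of length $\nu$. At the start $k_0$ of a block, set $\xi(k_0)=\hat x(k_0)$. Within the block, let $\xi$ follow (4). For $0\le t<\nu$, the identity $F^t=\bar F^t+\sum_{i=1}^tF^{i-1}RH\bar F^{t-i}$ gives
$$H\xi(k_0+t)=\sum_{i=1}^tK_i\,y(k_0+t-i)+\rho_t+\sum_{i=1}^tHF^{i-1}R\,\rho_{t-i}, \tag{11}$$
where
$$\rho_t:=H\bar F^t\hat x(k_0)=\sum_{i=1}^{\nu-t}\mathcal H_{t+i}\,v(k_0-i).$$

The program evaluates (11) on rounded data, and rounds each $\rho_t$ to a multiple of $L$ before using it. Hence $e_u=O(L)$. The term $e_x$ vanishes except at a block boundary. There, by (9), it equals $\sum_{i=1}^\nu\bar F^{i-1}R\,e_u(k_0+\nu-i)=O(L)$. Thus (10) holds.

The first sum in (11) is computed by Theorem 4, restarted in each block. This takes at most $(1+\delta)hl\eta_\nu/2$ products per step on average. The remaining terms are obtained at step $k_0$ from two successive polynomial products. Evaluation at $2\nu-1$ points takes $(2\nu-1)(h(h+l)+h^2)\le6hl\nu$ products per block.

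Every operand is an integer combination of rounded data divided by $L$, with coefficients independent of $L$. It can therefore be formed exactly in $\mathbb Z_{N'}$, for some $N'=O(1/L)$. A product instruction multiplies two representatives from $\mathbb Z_{N'}$ and writes the result modulo a sufficiently large prime $N=O(L^{-2})$. Interpolation is carried out modulo $N$.

Each product has load $2\log(1/\epsilon)+O(1)$. Rescaling $\rho_t$ and the actuator's instruction add $2h\log N$ per step on average. The coefficient of $\log(1/\epsilon)$ is thus at most
$$(1+\delta)hl\eta_\nu+12hl+4h.$$
Since $\eta_\nu\le\eta_m+1/2$, the claim follows. ∎

Suppose that the set $\mathcal K$ of Theorem 5 also has nonempty interior, and let $\Lambda^\star(\epsilon)$ be the infimum of $\Lambda$ over its $\epsilon$-implementations. Theorems 2 and 5 give
$$\Lambda^\star(\epsilon)=(1+o(1))\;hl\,\ln\frac nh\,\log\frac1\epsilon, \tag{12}$$
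where first $\epsilon\to0$, and then $h\to\infty$ and $n/h\to\infty$ with $h\le l$.

## V. Customized Design for RLWE-based Cryptosystems

The lanes of Theorem 3 can be run either on whole ciphertexts or in separate slots. The first choice leaves the noise unchanged. The second follows [4] in leaving the final summation to the actuator.

**Theorem 6.** Let $J=\lfloor\log(n+1)\rfloor$, and consider the BGV scheme without rotation or relinearization.

(a) Let $q$ be a product of distinct primes congruent to $1$ modulo $2^{J+1}$. The output ciphertext of [4, Algorithm 1],
$$\bar{\mathbf u}(k)=\sum_{i=1}^n\Big(\mathsf{Mult}\big(\mathbf H_i,\mathbf y(k-i)\big)+\mathsf{Mult}\big(\mathbf H_{n+i},\mathbf u(k-i)\big)\Big),$$
can be computed exactly with at most $6J$ calls to $\mathsf{Mult}$ and $O(J^2)$ linear ciphertext operations at every step.

(b) Let $p\ge r$, and let $N$ be a prime congruent to $1$ modulo both $2p$ and $2^{J+1}$. Under Property 1, and with the actuator summing decrypted slots modulo $N$, Problem 1 can be solved with at most
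$$\left\lceil\frac{3Jh}{\lfloor p/r\rfloor}\right\rceil\ \le\ 1+18\cdot\frac{hr\,\eta_n}{2p}$$
calls to $\mathsf{Mult}$ at every step. One call suffices if $p\ge3Jhr$.

*Proof.* *(a)* The construction of Theorem 3 is an identity between expressions that are bilinear in the taps and the inputs. It therefore holds for any bilinear map between vector spaces over the prime field. Apply it to (1) modulo each prime factor of $q$, and combine the constants by the Chinese remainder theorem.

Each of the two filters has $3J$ lanes, and each lane has $O(J)$ stages. The server computes the transformed gains once from the $\mathbf H_i$. It processes the $n$ initial ciphertext pairs before the loop starts. The intermediate values need not be decryptable, because the output is the same element of $R_{p,q}^3$ as before.

*(b)* Encrypt $\lfloor p/r\rfloor$ copies of $z(k)$ in one ciphertext. Assign a group of $r$ slots to each of the $3Jh$ pairs of a lane and an output row, using as many working ciphertexts as needed. Each slot runs one scalar lane for one entry of the filter.

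A lane reads only its own past values and its own component of $z$. Its linear operations are therefore additions and multiplications by public slot vectors. Each lane makes one product per step, so each working ciphertext needs one call to $\mathsf{Mult}$. The actuator adds the slots belonging to each output row.

The inequality follows from $\lfloor p/r\rfloor\ge p/(2r)$ and $6J\le9\eta_n$. ∎

In part (a), every transmitted ciphertext is the same as in [4], so the closed-loop trajectory and the security level are also the same. In part (b), comparison with (6) shows that rotation and bootstrapping can save at most a constant factor, plus one product per step. Part (b) generally needs a larger $q$, since multiplication by slot vectors increases the noise.

## VI. Discussions

### A. Comparison to Previous Results

Table I lists the products of encrypted data for a controller of order $n$. The last three rows use the window of length $n$ from [4].

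**Table I. Products per step**

| Design | Products | Plaintext components required |
|---|---|---|
| [2] | $n^2+2hn+ln$ | $1$ |
| [4, Section III] | $nh(h+l)$ | $1$ |
| [4, Section IV] | $2n$ | $h\max\{h,l\}$ |
| [5] | at least $3$, besides automorphisms | at least $nl$ |
| Theorem 3 | $3Jh(h+l)$ | $1$ |
| Theorem 6(a) | $6J$ | $h\max\{h,l\}$ |
| Theorem 6(b) | $1$ | $3Jh(h+l)$ |

### B. Numerical Examples

Table II evaluates the scalar counts for Problem 1, divided by $hr$. Theorem 4 approaches the last row as $h$ and $r$ grow.

**Table II. Scalar products per step and per pair of channels**

| $n$ | 14 | 62 | 254 | 1022 |
|---|---|---|---|---|
| Direct evaluation | 14 | 62 | 254 | 1022 |
| Theorem 3 | 9 | 15 | 21 | 27 |
| Lower bound $\eta_n/2$ | 1.63 | 2.36 | 3.06 | 3.75 |

A small case shows the harmonic number exactly. Suppose that one operand of every product vanishes on zero input, as when a gain multiplies a signal. That operand adds no entropy in the proof of Theorem 1, so (6) doubles. Two scalar taps then need $\eta_2=3/2$ products per step. This is attained by computing, for odd $k$,
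$$\begin{aligned}\pi&=(W_1+W_2)\,z(k-1),\\ \bar u(k)&=\pi+W_2\big(z(k-2)-z(k-1)\big),\\ \bar u(k+1)&=\pi+W_1\big(z(k)-z(k-1)\big).\end{aligned}$$

### C. Scope of the Results

The lower bounds concern programs on messages. They do not cover protocols that use ciphertext components or masked signals as public coefficients without counting those operations. For schemes with approximate decryption, they apply to the underlying noise-free program whenever that program meets the specification.

The results count operations, and no timing experiment is reported. Linear operations take time in practice, and Theorem 6(a) lowers the number of products only for $n\ge10$. The thresholds in Theorem 4 are large, so its role is to identify the optimal constant.

Two cases remain open. For few channels, the constant in Problem 1 is determined only within a factor $9$. For $h>l$, we have not matched the bound of Theorem 2.

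## VII. Conclusion

When linear operations are free, the cost of hiding a linear controller is governed by a harmonic sum over its lags. The lower bound allows arbitrary depth, packing, and re-encryption, and it persists for approximate implementation in a noisy closed loop. For exact filtering with many channels and a sufficiently large prime modulus, depth one attains the optimal constant. For RLWE-based cryptosystems, packing without rotation comes within a constant factor and one product per step of the optimum.

## Appendix: Proof of Lemma 3

The first step aggregates products in the manner of Hopcroft and Kerr [17]. It uses the coordinate-swapping pattern of Birk, Linial, and Meshulam [18].

*Step 1: inner products of length two.* For integers $g\ge2$ and $t\ge1$, let $a,b$ range over $\{1,\dots,g\}^t$, and put $M=g^t$. We compute all forms
$$f_{ab}=x_{a1}y_{b1}+x_{a2}y_{b2}.$$
Call $(a,b)$ *close* if $a$ and $b$ agree in some coordinate. There are at most $tM^2/g$ close pairs. For each, compute all four products $x_{ai}y_{bj}$.

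For any other pair and $\sigma\subseteq\{1,\dots,t\}$, let $(a_\sigma,b_\sigma)$ result from exchanging the coordinates in $\sigma$ between $a$ and $b$. This partitions the remaining pairs into orbits of size $2^t$. If $\sigma\ne\tau$, then $a_\sigma$ and $b_\tau$ agree on the symmetric difference of $\sigma$ and $\tau$. Hence $(a_\sigma,b_\tau)$ is close.

For one orbit, define
$$U=\sum_\sigma x_{a_\sigma1},\quad V=\sum_\sigma y_{b_\sigma1},\quad U_\sigma=U-x_{a_\sigma1},\quad V_\sigma=V-y_{b_\sigma1}.$$
Expansion gives
$$UV-(U_\sigma+x_{a_\sigma2})(V_\sigma-y_{b_\sigma2})=f_{a_\sigma b_\sigma}+U_\sigma(y_{b_\sigma1}+y_{b_\sigma2})+(x_{a_\sigma1}-x_{a_\sigma2})V_\sigma.$$
The last two terms involve only close pairs and are already known. The orbit therefore needs $2^t+1$ further products. The total is at most $\beta M^2$, where $\beta:=1+2^{-t}+4t/g$.

*Step 2: a matrix times several vectors.* Multiply $f_{ab}$ by a variable $C_{ab}$ and sum. Step 1 becomes an identity
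$$\sum_{a,b,i}C_{ab}\,x_{ai}\,y_{bi}=\sum_j\gamma_j(C)\,\phi_j(x)\,\psi_j(y)$$
with at most $\beta M^2$ terms, where $\gamma_j,\phi_j,\psi_j$ are integer linear forms.

Choose $d\ge1$ with $2^d\ge\kappa$. The $d$-th tensor power is an identity of the same form, for matrices $C$ of size $\bar M:=M^d$ and $2^d$ columns. It has at most $\beta^d\bar M^2$ terms. Choose $t$, and then $g$, so that $\beta^d\le1+\delta/2$.

Comparing the coefficients of $x_{ai}$ expresses every entry of $Cy$ as an integer combination of the products $\gamma_j(C)\psi_j(y)$. By bilinearity, this remains valid when the entries of $C$ are matrix blocks and those of $y$ are vector blocks. Pad the given matrix with zeros, and use blocks of size $h'\times r'$, where $h'=\lceil h/\bar M\rceil$ and $r'=2\lceil r/(2\bar M)\rceil$.

*Step 3: the factor one half.* For a hidden block $E$ and a vector $s$, Winograd's identity reads
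$$(Es)_a=\sum_{j=1}^{r'/2}\Big((E_{a,2j-1}+s_{2j})(E_{a,2j}+s_{2j-1})-E_{a,2j-1}E_{a,2j}-s_{2j-1}s_{2j}\Big).$$
The middle terms are stored in secret registers, and the last terms are shared by all rows. A block product thus takes $(h'+1)r'/2$ multiplications at depth one.

The total is at most $(1+\delta/2)\bar M^2(h'+1)r'/2$. This does not exceed $(1+\delta)hr/2$ once $h$ and $r$ are large compared with $\bar M$. ∎

## References

[1] K. Kogiso and T. Fujita, "Cyber-security enhancement of networked control systems using homomorphic encryption," in *Proc. IEEE Conf. Decision Control*, 2015.

[2] J. Kim, H. Shim, and K. Han, "Dynamic controller that operates over homomorphically encrypted data for infinite time horizon," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[3] K. Teranishi, T. Sadamoto, and K. Kogiso, "Input-output history feedback controller for encrypted control with leveled fully homomorphic encryption," arXiv:2109.10718.

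[4] J. Lee, D. Lee, J. Kim, and H. Shim, "Encrypted dynamic control exploiting limited number of multiplications and a method using RLWE-based cryptosystem," arXiv:2307.03451.

[5] D. Song, Y. Jang, J. Lee, and J. Kim, "Taking advantage of rational canonical form for faster Ring-LWE based encrypted controller with recursive multiplication," arXiv:2512.24658.

[6] M. J. Fischer and L. J. Stockmeyer, "Fast on-line integer multiplication," *J. Comput. Syst. Sci.*, vol. 9, 1974.

[7] W. G. Gardner, "Efficient convolution without input-output delay," *J. Audio Eng. Soc.*, vol. 43, 1995.

[8] R. Clifford and M. Jalsenius, "Tight cell-probe bounds for online integer multiplication and convolution," arXiv:1101.0768.

[9] A. Albanese, J. Blömer, J. Edmonds, M. Luby, and M. Sudan, "Priority encoding transmission," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[10] L. Engebretsen and M. Sudan, "Harmonic broadcasting is bandwidth-optimal assuming constant bit rate," *Networks*, vol. 47, 2006.

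[11] L.-S. Juhn and L.-M. Tseng, "Harmonic broadcasting for video-on-demand service," *IEEE Trans. Broadcast.*, vol. 43, 1997.

[12] R. W. Brockett and D. Dobkin, "On the number of multiplications required for matrix multiplication," *SIAM J. Comput.*, vol. 5, 1976.

[13] Z. Brakerski, C. Gentry, and V. Vaikuntanathan, "(Leveled) fully homomorphic encryption without bootstrapping," *ACM Trans. Comput. Theory*, vol. 6, 2014.

[14] J. Jiang, N. Marukala, and T. Liu, "Symmetrical multilevel diversity coding and subset entropy inequalities," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[15] S. Winograd, "A new algorithm for inner product," *IEEE Trans. Comput.*, vol. C-17, 1968.

[16] T. Kailath, *Linear Systems*. Prentice-Hall, 1980, chs. 6–7.

[17] J. E. Hopcroft and L. R. Kerr, "On minimizing the number of multiplications necessary for matrix multiplication," *SIAM J. Appl. Math.*, vol. 20, 1971.

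[18] Y. Birk, N. Linial, and R. Meshulam, "On the uniform-traffic capacity of single-hop interconnections employing shared directional multichannels," *IEEE Trans. Inf. Theory*, vol. 39, 1993.
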